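# A short proof of the group-analysis sparse oracle inequality for exponential weighting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the sharp oracle inequality of Luu, Fadili and Chesneau for exponential weighted aggregation (EWA) under a group-analysis sparsity prior. The risk is bounded in terms of one integral, which is estimated by Markov's inequality and by pairing $u$ with $-u$. The proof applies to every frame and to the whole class of noises, links and priors of the original theorem. It also shows that the original statement needs one correction: for a redundant frame, its moment constant cannot be an arbitrary admissible one. We give a counterexample and valid choices of this constant.

**Key words:** exponential weighted aggregation, group-analysis sparsity, sparse oracle inequality, frame.

**AMS subject classifications.** 62G08, 62G20

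## 1. Introduction

### 1.1. Problem statement

We observe $Y_i=f(x_i)+\xi_i$, $i=1,\dots,n$, at fixed design points. Given candidate functions $(f_\theta)_{\theta\in\Theta}$, a prior $\pi$ on $\Theta$ and a temperature $\beta>0$, the EWA estimator of $f$ is

$$\widehat f_n=\int_\Theta f_\theta\,\mu_n(d\theta),\qquad \mu_n(d\theta)\propto\exp\Big(-\frac1\beta\sum_{i=1}^n\big(Y_i-f_\theta(x_i)\big)^2\Big)\pi(d\theta).\tag{1.1}$$

Luu, Fadili and Chesneau [9] study priors favouring those $\theta$ for which $D^\top\theta$ has few active groups, where $D$ is a frame. Their main result, [9, Theorem 5.1], is a sparse oracle inequality (SOI) with leading constant one. Our aim is to prove it from first principles by the most direct route.

### 1.2. Overview of previous work

#### 1.2.1. PAC-Bayesian bounds

Leung and Barron [8] obtained sharp risk bounds for exponential weights under Gaussian noise. Dalalyan and Tsybakov [4] treated general noise by coupling $\xi$ with $(1+\gamma)\xi$, and handled unbounded dictionaries by truncation. The shortest proof of this type known to us is due to Dalalyan [2]. A version for dependent noise is stated in [9, Theorem 3.1], with a reference to [4] for the argument.

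#### 1.2.2. Sparse oracle inequalities

The usual way to deduce an SOI is to test the PAC-Bayesian bound on a translate of the prior and estimate a Kullback–Leibler divergence [1, 3, 4]. In [9] the translate is truncated and carried to the range of $D^\top$ by a formula from geometric measure theory. The proof then uses von Neumann's trace inequality twice, a tail lemma, and a lemma bounding a moment and the divergence.

### 1.3. Contributions

- **A shorter proof.** We derive the SOI from a pointwise inequality on one symmetric set (Theorem 5.1). This removes the test measure, the divergence, the change of variables, the trace inequalities and both technical lemmas. The PAC-Bayesian step is proved as well. The complete argument occupies Sections 7.1–7.3.1.
- **The original inequality.** The bound of [9] involves a constant $K_1$, specified there only as an upper bound on certain moments. We recover that bound exactly, for every frame and every prior, once $K_1$ also bounds a covariance norm. This condition is automatic for invertible $D$ (Corollary 5.1).
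- **A necessary correction.** If the theorem is read as holding for *every* admissible $K_1$, it is false for redundant frames (Proposition 5.1). For both prior families used in [9], however, it holds for all frames with the explicit constants computed there for invertible $D$ (Proposition 5.2).

Several ingredients are borrowed. Our PAC-Bayesian step condenses the arguments of [2, 4]. Translating the prior and bounding the link to second order come from [3, 4, 9]. Pairing $u$ with $-u$ is the classical device for bounding from below the Gaussian measure of a shifted symmetric set; see, e.g., [6]. Proposition 5.2 conditions on the scales of a Gaussian mixture, as in [5]; see [7] for such representations of overcomplete priors.

### 1.4. Paper organization

Section 2 fixes notation. Section 3 gives the risk bound for an arbitrary prior, and Section 4 specifies the dictionary and the prior. The SOI is stated and discussed in Section 5. Section 6 concludes, and Section 7 contains all proofs.

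## 2. Notations and Preliminaries

**Vectors and matrices.** We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_{\rm op}$ for the spectral norm and $\preceq$ for the semidefinite order. To a function $f$ we associate $\boldsymbol f=(f(x_i))_{i\le n}$ and $\|f\|_n^2=\|\boldsymbol f\|^2/n$. The integral of $\varphi$ against $\mu$ is $\mu(\varphi)$. By convention, $0\cdot\infty=\infty/\infty=0$.

**Groups.** Let $D\in\mathbb R^{p\times q}$, and split $\{1,\dots,q\}$ into groups $\mathcal G_1,\dots,\mathcal G_L$ of size $G$. Let $D_\ell$ consist of the columns of $D$ indexed by $\mathcal G_\ell$. For a fixed $a\in\,]0,1]$, put

$$N(u)=\|D^\top u\|_{a,\mathcal G}^a=\sum_{\ell=1}^L\|D_\ell^\top u\|^a .$$

The function $N$ is even and subadditive.

**Classical facts.** The following are used only for Proposition 5.2.

- *Cauchy–Binet formula.* We have $\det(D\,\mathrm{diag}(s)D^\top)=\sum_{|I|=p}d_I^2\prod_{i\in I}s_i$, where $d_I$ is the minor of $D$ with columns $I$.
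- *Chebyshev's association inequality.* Let $\mu$ be a probability measure on an interval. If $\varphi\ge0$ is nonincreasing and $\psi\ge0$ is nondecreasing, then $\mu(\varphi\psi)\le\mu(\varphi)\mu(\psi)$.
- *Bernstein's theorem.* A completely monotone function on $]0,\infty[$ is the Laplace transform of a positive measure on $[0,\infty[$. Moreover, $\varphi\circ\psi$ is completely monotone if $\varphi$ and $\psi'$ are and $\psi>0$. See [5, Sections 1–2].

## 3. PAC-Bayesian type oracle inequality

The noise assumptions are those of [9].

**(P.1)** $\mathbb E\xi=0$.

**(P.2)** There are $t_0\in\,]0,\infty]$, a bounded Borel function $v\ge0$ and numbers $\varepsilon_\gamma\ge0$, tending to $0$ with $\gamma$, with the following property. For every small $\gamma>0$ there is a pair $(\xi',\zeta)$ such that $\xi'\overset d=\xi$, $\ \xi'+\zeta\overset d=(1+\gamma)\xi$, $\ \mathbb E[\zeta\mid\xi']=0$, and

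$$\ln\mathbb E\big[e^{\langle t,\zeta\rangle}\mid\xi'=x\big]\le(1+\varepsilon_\gamma)\,\gamma\,v(x)\|t\|^2\qquad\text{for }\|t\|\le t_0,\ x\in\operatorname{supp}\xi'.$$

Let $H\in\,]0,\infty]$ bound the Euclidean diameter of $\{\boldsymbol f_\theta:\theta\in\Theta\}$. We require

$$\beta\ge\max\big(4\|v\|_\infty,\ 2H/t_0\big).\tag{3.1}$$

**Proposition 3.1.** *Under (P.1), (P.2) and (3.1), for any prior $\pi$,*

$$\mathbb E\|\widehat f_n-f\|_n^2\le-\frac\beta n\ln\int_\Theta e^{-\|\boldsymbol f_\theta-\boldsymbol f\|^2/\beta}\,\pi(d\theta).\tag{3.2}$$

**Related work.** By the Donsker–Varadhan formula, (3.2) is equivalent to the Kullback–Leibler form in [9, Theorem 3.1]. We prove and apply (3.2) directly, so this equivalence is never needed.

## 4. EWA estimator

### 4.1. Choice of dictionary

Let $f_1,\dots,f_p$ be known functions and $X=(f_j(x_i))\in\mathbb R^{n\times p}$. We keep the labels of [9].

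**(H.2)** $D$ is a frame with lower bound $\kappa>0$, that is, $DD^\top\succeq\kappa I_p$.

**(H.3)** Each column of $X$ has squared norm $n$.

For $R\in\,]0,\infty]$ and a link $\mathscr L\in C^2(\mathbb R)$, set

$$f_\theta=\mathscr L\Big(\sum_{j=1}^p\theta_jf_j\Big),\qquad\Theta=\{\theta\in\mathbb R^p:N(\theta)\le R\}.\tag{4.1}$$

Write $C_{f,\mathscr L}=\|\mathscr L'\|_\infty^2+\|\mathscr L''\|_\infty(\|\mathscr L\|_\infty+\|f\|_\infty)$. This equals $1$ for the identity link.

### 4.2. Choice of prior

Let $g:\mathbb R^+\to\mathbb R^+$ satisfy the following conditions.

**(G.1)** $g$ is bounded, $g\not\equiv0$, and each map $u\mapsto g(\|D_\ell^\top u\|)$ is measurable.

**(G.2)** There is a probability density $w$ on $\mathbb R^p$ with $w(u)\propto\prod_\ell g(\|D_\ell^\top u\|)$.

**(G.3)** A random vector $U$ with density $w$ satisfies $\mathbb E\|D_\ell^\top U\|^2<\infty$ for every $\ell$.

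**(G.4)** For some $\lambda\ge0$ and $h:\mathbb R^+\to\mathbb R^+$, we have $g(\|t-t^*\|)\le h(\|t^*\|)^\lambda g(\|t\|)$ for all $t,t^*\in\mathbb R^G$.

For $\alpha\ge0$, the prior has density

$$\pi(\theta)\propto e^{-\alpha^aN(\theta)}\,w(\theta)\,\mathbf 1_\Theta(\theta).\tag{4.2}$$

We call finite constants $K_a$ and $K_1$ *admissible* if

$$\mathbb E\|D_\ell^\top U\|^{2s}\le K_s\qquad\text{for all }\ell\text{ and }s\in\{a,1\}.\tag{4.3}$$

This is the condition defining $K^D_{a,g}$ and $K^D_{1,g}$ in [9, (4.3)]. We also introduce the covariance norm

$$S=\big\|\mathbb E[(D^\top U)(D^\top U)^\top]\big\|_{\rm op}.$$

**Lemma 4.1.** *Every admissible $K_1$ satisfies $S\le LK_1$. If the blocks $D_\ell^\top U$ are uncorrelated, in particular if $D$ is invertible, then $S\le K_1$.*

## 5. Group-analysis sparse oracle inequality

### 5.1. Main result

Fix admissible constants, put $r=3L\sqrt{K_a}$, and define

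$$\Phi(\theta)=\frac\beta n\big(1+\alpha^ar+\alpha^aN(\theta)\big),\qquad\Omega(\theta)=\frac{\lambda\beta}n\sum_{\ell=1}^L\ln h(\|D_\ell^\top\theta\|).$$

**Theorem 5.1.** *Assume (P.1), (P.2), (3.1), (H.2), (H.3), (G.1)–(G.4) and $R>r$. Then the estimator defined by (1.1), (4.1) and (4.2) satisfies*

$$\mathbb E\|\widehat f_n-f\|_n^2\le\inf_{N(\theta)\le R-r}\Big(\|f_\theta-f\|_n^2+\Phi(\theta)+\Omega(\theta)\Big)+\frac{2pS\,C_{f,\mathscr L}}\kappa.\tag{5.1}$$

Under the same hypotheses, the inequality stated in [9, Theorem 5.1] is

$$\mathbb E\|\widehat f_n-f\|_n^2\le\inf_{N(\theta)\le R-r}\Big(\|f_\theta-f\|_n^2+\Phi(\theta)+\Omega(\theta)\Big)+\Psi,\qquad\Psi=\frac{2pK_1e^{\alpha^ar}C_{f,\mathscr L}}\kappa.\tag{5.2}$$

Comparing the last terms by Lemma 4.1 gives the following.

**Corollary 5.1.** *Assume the hypotheses of Theorem 5.1.*

1. *For every frame and every $g$, (5.2) holds for all admissible constants with $K_1\ge S$. Such constants always exist.*
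2. *If $D$ is invertible, or more generally if the blocks $D_\ell^\top U$ are uncorrelated, (5.2) holds for all admissible constants.*
3. *For every frame, every $g$ and all admissible constants, (5.2) holds with $L\Psi$ in place of $\Psi$.*

### 5.2. Redundant frames

The two results below are not used in the proof of Theorem 5.1. The first shows that the choice of $K_1$ must be restricted, and that the factor $L$ in Corollary 5.1 has the right order.

**Proposition 5.1.** *Take $n=p=400$, $X=20I_p$, $\mathscr L(x)=x$, $f=0$, $\xi\sim\mathcal N(0,I_n)$ and $\beta=4$. Let $G=a=1$, $R=\infty$, $\alpha=1/1200$, $g(x)=(1+x)^{-4}$, $h(x)=1+x$, $\lambda=4$, and*

$$D=k^{-1}[\,I_p\ \cdots\ I_p\,]\qquad(k\text{ copies, so that }L=kp).$$

*All hypotheses of Theorem 5.1 hold. With the smallest admissible $K_1$, inequality (5.2) fails for $k\ge10^4$. It still fails for large $k$ if $\Psi$ is multiplied by any factor that is $o(L)$.*

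**Remark 5.1.** The step of [9] that breaks down is (9.11), where distinct blocks are shown to be uncorrelated by a change of sign. The measure in question lives on the range of $D^\top$. When $q>p$, changing the sign of one block need not preserve this range.

The second result supplies valid explicit constants that do not depend on the frame. They are the ones given for invertible $D$ in [9, (4.5)].

**Proposition 5.2.** *Let $D$ be any frame. Suppose that $g(x)=\int e^{-tx^2/2}\rho(dt)$ for a finite positive measure $\rho\ne0$ on $]0,\infty[$, and that $\int_0^\infty x^{G+1}g(x)\,dx<\infty$. Then (G.1)–(G.3) hold, the constants*

$$K_s=\frac{\int_0^\infty x^{G-1+2s}g(x)\,dx}{\int_0^\infty x^{G-1}g(x)\,dx},\qquad s\in\{a,1\},\tag{5.3}$$

*are admissible, and $S\le K_1/G$. This applies to $g(x)=(\tau^b+x^b)^{-c}$ whenever $\tau>0$, $0<b\le2$ and $bc>G+2$.*

Consequently, for the priors of [9, Example 4.3] (with $G=1$) and [9, Example 4.4], inequality (5.2) holds for every frame with the constants (5.3).

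## 6. Conclusion

The group-analysis SOI follows from the bound (3.2) and a pointwise estimate on a symmetric set of mass at least $1/e$. The last remainder term is governed by the covariance norm $S$. The block moments control $S$ for invertible operators, and the explicit constants (5.3) control it for Gaussian mixture priors and any frame. With arbitrary admissible constants, a factor of order $L$ is unavoidable.

## 7. Proofs

### 7.1. Proofs of Section 3

**Proof of Proposition 3.1.** Regard $z=\boldsymbol f_\theta-\boldsymbol f$ as a function of $\theta$. For $x\in\mathbb R^n$, define

$$A(x)=\ln\pi\big(e^{(2\langle x,z\rangle-\|z\|^2)/\beta}\big),\qquad d\pi_x=e^{(2\langle x,z\rangle-\|z\|^2)/\beta-A(x)}\,d\pi .$$

Put $m_x=\pi_x(z)$ and $V_x=\pi_x(\|z-m_x\|^2)$. Since $\mu_n=\pi_\xi$, the claim is that $\mathbb E\|m_\xi\|^2\le-\beta A(0)$.

Suppose first that $z$ is bounded. Then $A$ is Lipschitz and $m$, $V$ are bounded, so the expectations below exist. Jensen's inequality gives

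$$-\beta A(x)=\beta\ln\pi_x\big(e^{(\|z\|^2-2\langle x,z\rangle)/\beta}\big)\ge\|m_x\|^2+V_x-2\langle x,m_x\rangle,\tag{7.1}$$

$$A(x+y)-A(x)-\tfrac2\beta\langle y,m_x\rangle=\ln\pi_x\big(e^{2\langle y,z-m_x\rangle/\beta}\big)\ge0.\tag{7.2}$$

By (7.2) with $(x,y)=(0,\xi)$ and (P.1), we have $\mathbb EA(\xi)\ge A(0)$. In view of (7.1), it remains to show that $2\mathbb E\langle\xi,m_\xi\rangle\le\mathbb EV_\xi$.

Only the law of $\xi$ matters, so take $\xi=\xi'$ in (P.2). Then

$$\begin{aligned}
\tfrac{2\gamma}\beta\,\mathbb E\langle\xi,m_\xi\rangle
&\le\mathbb E\big[A((1+\gamma)\xi)-A(\xi)\big]=\mathbb E\big[A(\xi+\zeta)-A(\xi)\big]\\
&\le\mathbb E\,\pi_\xi\big(e^{2\langle\zeta,z-m_\xi\rangle/\beta}-1\big)\\
&\le\mathbb E\,\pi_\xi\big(e^{(1+\varepsilon_\gamma)\gamma\|z-m_\xi\|^2/\beta}-1\big)=\tfrac\gamma\beta\,\mathbb EV_\xi+o(\gamma).
\end{aligned}$$

The first line uses (7.2) with $y=\gamma\xi$. The second uses the identity in (7.2) with $y=\zeta$, together with $\mathbb E[\zeta\mid\xi]=0$ and $\ln s\le s-1$. The third applies (P.2) to $t=2(z-m_\xi)/\beta$; by (3.1), $\|t\|\le2H/\beta\le t_0$ and $v\le\beta/4$. The final expansion is uniform because $z$ is bounded. Divide by $\gamma$ and let $\gamma\to0$.

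For unbounded $z$, apply this to $\pi$ conditioned on $\{\|z\|\le j\}$. For fixed $x$, the function $(1+\|z\|)e^{(2\langle x,z\rangle-\|z\|^2)/\beta}$ is bounded. Hence the corresponding $m_x$ and $A(0)$ converge to those of $\pi$ as $j\to\infty$, and Fatou's lemma concludes. ∎

### 7.2. Proofs of Section 4

**Proof of Lemma 4.1.** As $w$ is even, $D^\top U$ is centred. Its covariance matrix has $L$ diagonal blocks, each of trace at most $K_1$. Its norm is therefore at most $LK_1$, and at most $K_1$ if it is block diagonal. For invertible $D$, the density of $D^\top U$ is a product over the groups, so the blocks are independent. ∎

### 7.3. Proofs of Section 5

#### 7.3.1. Proof of Theorem 5.1

We may assume that $C=C_{f,\mathscr L}$ is finite. Put $M=npS/\kappa$ and consider the symmetric set

$$B=\{u\in\mathbb R^p:\ N(u)\le r,\ \ \|Xu\|^2\le2M\}.$$

*The mass of $B$.* Let $X_i^\top$ be the $i$-th row of $X$ and $y_i=D^\top(DD^\top)^{-1}X_i$. Then $X_i=Dy_i$ and $\|y_i\|^2\le\|X_i\|^2/\kappa$. By (H.3),

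$$\mathbb E\|XU\|^2=\sum_i\mathbb E\langle y_i,D^\top U\rangle^2\le\frac S\kappa\sum_i\|X_i\|^2=M.$$

By Cauchy–Schwarz and (4.3), $\mathbb EN(U)^2\le L^2K_a=r^2/9$. Markov's inequality now gives

$$\int_Bw\ \ge\ 1-\frac12-\frac19=\frac7{18}>\frac1e.\tag{7.3}$$

*Two pointwise bounds.* Fix $\theta$ with $N(\theta)\le R-r$, and let $u\in B$. Then $N(\theta+u)\le N(\theta)+r\le R$. The normalizing integral in (4.2) is at most $1$. So (G.4), with $t=D_\ell^\top(\theta+u)$ and $t^*=D_\ell^\top\theta$, yields

$$\pi(\theta+u)\ge e^{-P}w(u),\qquad P=\alpha^a\big(r+N(\theta)\big)+\lambda\sum_\ell\ln h(\|D_\ell^\top\theta\|).\tag{7.4}$$

Let $Q(\theta)=\|\boldsymbol f_\theta-\boldsymbol f\|^2$. Each function $s\mapsto(\mathscr L(s)-f(x_i))^2$ has second derivative at most $2C$, so

$$\tfrac12\big(Q(\theta+u)+Q(\theta-u)\big)\le Q(\theta)+C\|Xu\|^2\le Q(\theta)+2CM.\tag{7.5}$$

*Pairing $u$ with $-u$.* Restrict the integral in (3.2) to $\theta+B$, apply (7.4), and use the symmetry of $B$ and $w$:

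$$\int_\Theta e^{-Q/\beta}d\pi\ \ge\ e^{-P}\int_B\frac{e^{-Q(\theta+u)/\beta}+e^{-Q(\theta-u)/\beta}}2\,w(u)\,du\ \ge\ e^{-P-1-(Q(\theta)+2CM)/\beta}.$$

The last step combines the arithmetic–geometric mean inequality, (7.5) and (7.3). Since $\beta(1+P)/n=\Phi(\theta)+\Omega(\theta)$, Proposition 3.1 gives (5.1). ∎

#### 7.3.2. Proofs of the results on redundant frames

**Proof of Proposition 5.1.** Condition (P.2) holds with $v=1$ and $t_0=\infty$, by taking an independent $\zeta\sim\mathcal N(0,(2\gamma+\gamma^2)I_n)$. Conditions (P.1), (3.1), (H.3) and (G.1) are immediate. Condition (H.2) holds with $\kappa=1/k$, and (G.4) follows from $1+|t|\le(1+|t-t^*|)(1+|t^*|)$.

Here $w(u)\propto\prod_j(1+|u_j|/k)^{-4k}$. Each coefficient $D_\ell^\top U$ thus has density proportional to $(1+|x|)^{-4k}$. Hence (G.2) and (G.3) hold, and the smallest admissible constant is

$$K_1=\frac2{(4k-2)(4k-3)}\le\frac1{k^2}.$$

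It follows that $r\le1200$ and $\alpha r\le1$. Taking $\theta=0$ shows that the infimum in (5.2) is at most $2\beta/n=0.02$, while $\Psi\le800e/k$.

We now bound the risk from below. Since $N(\theta)=\sum_j|\theta_j|$, the measure $\mu_n$ is a product. The value $\widehat f_n(x_i)$ is the mean of a density proportional to $e^{-(s-Y_i)^2/4+\psi(s)}$, where

$$\psi(s)=-\frac{\alpha|s|}{20}-4k\ln\Big(1+\frac{|s|}{20k}\Big)$$

is $\frac14$-Lipschitz. The derivative of this density integrates to zero, so $(\widehat f_n(x_i)-Y_i)/2$ is the mean of $\psi'$. Thus $|\widehat f_n(x_i)-Y_i|\le\frac12$. As $\mathbb EY_i^2=1$, the triangle inequality in $L^2$ gives $\mathbb E\|\widehat f_n-f\|_n^2\ge\frac14$ for every $k$.

For $k\ge10^4$ we have $0.02+800e/k<\frac14$, so (5.2) fails. The last assertion follows from $\Psi=O(1/L)$. ∎

**Proof of Proposition 5.2.** Condition (G.1) is clear. The hypotheses give $\int t^{-j/2}\rho(dt)<\infty$ for $0\le j\le G+2$. Let $\rho_0$ be the probability measure proportional to $t^{-G/2}\rho(dt)$, and let $Z\sim\mathcal N(0,I_G)$. The density on $\mathbb R^G$ proportional to $g(\|\cdot\|)$ is the $\rho_0$-mixture of the laws $\mathcal N(0,t^{-1}I_G)$. By polar coordinates, (5.3) is its moment of order $2s$, so

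$$K_s=\mathbb E\|Z\|^{2s}\int t^{-s}\rho_0(dt).\tag{7.6}$$

For $t\in\,]0,\infty[^L$, let $\Delta_t$ be the diagonal $q\times q$ matrix with entry $t_\ell$ on $\mathcal G_\ell$, and set $\Gamma_t=D\Delta_tD^\top$. Then

$$\prod_\ell g(\|D_\ell^\top u\|)=\int e^{-u^\top\Gamma_tu/2}\,\rho^{\otimes L}(dt).$$

By the Cauchy–Binet formula, $\det\Gamma_t$ is a nonzero polynomial with nonnegative coefficients and degree at most $G$ in each $t_\ell$. Keeping one monomial shows that $\int(\det\Gamma_t)^{-1/2}\rho^{\otimes L}(dt)<\infty$, which proves (G.2).

We may therefore generate $U$ as $\mathcal N(0,\Gamma_T^{-1})$ given $T$, where the density of $T$ with respect to $\rho_0^{\otimes L}$ is proportional to

$$\Big(\prod_\ell t_\ell^G\Big/\det\Gamma_t\Big)^{1/2}.$$

By the same description of $\det\Gamma_t$, this density is nondecreasing in each $t_\ell$. Chebyshev's association inequality in $t_\ell$, with the other coordinates fixed, gives

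$$\mathbb E\,T_\ell^{-s}\le\int t^{-s}\rho_0(dt).\tag{7.7}$$

The matrix $\Delta_t^{1/2}D^\top\Gamma_t^{-1}D\Delta_t^{1/2}$ is an orthogonal projection. Hence

$$\operatorname{Cov}(D^\top U\mid T)=D^\top\Gamma_T^{-1}D\preceq\Delta_T^{-1}.$$

In particular, given $T$, the block $D_\ell^\top U$ is a centred Gaussian vector with covariance at most $T_\ell^{-1}I_G$. With (7.6) and (7.7), we obtain

$$\mathbb E\|D_\ell^\top U\|^{2s}\le\mathbb E\|Z\|^{2s}\,\mathbb ET_\ell^{-s}\le K_s,\qquad S\le\max_\ell\mathbb ET_\ell^{-1}\le K_1/G.$$

This proves (G.3), admissibility and the bound on $S$.

Finally, let $g(x)=(\tau^b+x^b)^{-c}$ with $0<b\le2$. The function $y\mapsto g(\sqrt{2y})$ is the composition of $(\tau^b+\cdot)^{-c}$ with $y\mapsto(2y)^{b/2}$, so it is completely monotone. It is bounded and vanishes at infinity, so the measure $\rho$ given by Bernstein's theorem is finite and has no atom at $0$. The moment condition is equivalent to $bc>G+2$. ∎
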